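\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\bw}{\bm w}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\DEC}{\mathrm{DEC}}
\newcommand{\SW}{\mathrm{SW}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf 1}
\newcommand{\rfix}{\rho_{\mathrm{fix}}}
\newcommand{\rsim}{\rho_{\mathrm{sim}}}
\newcommand{\rpub}{\rho_{\mathrm{pub}}}
\newcommand{\rall}{\rho_{\mathrm{all}}}

\title{Tight Welfare--Communication Trade-offs in Complementary Allocation\\ under Decentralized Information}
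\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Each of $m$ agencies controls one complementary resource and sees one coordinate of an individual's baseline. The population distribution is known, and supplies bind in expectation. Let the full-information welfare satisfy $\OPT\ge e^{-L}$, where $L\ge1$. Essaidi (2026) showed that one threshold bit per agency loses a factor of at most $4L+O(1)$, and that $O(\log L)$ bits recover $\OPT/8$. These orders are optimal when individuals are served exactly at a threshold.

We let the service level differ from the thresholds and determine the worst-case loss ratio $\rho$ for every number of agencies and every uplink budget. With $r+1\ge2$ possible reports per agency,
\[
\rho-1=\Theta\!\left(\frac{L/r}{\ln(2+L/(r+m))}\right)\ \text{ for fixed thresholds},\qquad
\rho-1=\Theta\!\left(\frac{L/r}{\ln(2+L/r)}\right)\ \text{ for random ones}.
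\]
Random thresholds come from a public seed, over which loads are also averaged. The first rate is optimal among all private-coin simultaneous protocols. The second is optimal among all protocols, including interactive ones.

In particular, one bit can beat the logarithm. A fixed common threshold attains the ratio $(1+o(1))L/\ln(L/m)$ when $m=o(L)$, and random thresholds attain $O(L/\ln L)$ for every $m$. For $\eta\le1/2$, recovering $(1-\eta)\OPT$ takes $\log_2(L/\eta)+O(1)$ bits per agency.
\end{abstract}

\section{Introduction}

A housing office and a clinic may serve the same person without seeing each other's files. If that person needs both services, neither agency can tell on its own how much of its resource would be useful. Short reports to a clearing rule can prevent some of the waste.

\citet{essaidi} introduced a model of this problem. An individual has a baseline $\bw\in[0,1]^m$. Agency $j$ sees $w_j$ and adds a top-up $x_j$ from a limited supply, and the individual's utility is $\min_j(w_j+x_j)$. In the protocols of that paper, each agency compares its coordinate with public thresholds, and the clearing rule has the individual raised to one of those thresholds. One threshold guarantees welfare $\OPT/(4(1+\ln(2/\OPT)))$, and a dyadic ladder guarantees $\OPT/8$.

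A threshold in such a protocol plays two roles: it is the question asked and also the level served. We separate the roles and ask: \textbf{\emph{how much welfare can a given number of bits guarantee, when the bits may be used in any way?}}

\subsection{Results}

Throughout, $L\ge1$ and $\OPT\ge e^{-L}$. The table gives worst-case ratios of $\OPT$ to achieved welfare. Theorem~\ref{thm:main} covers all positive budgets.

\begin{center}\footnotesize
\begin{tabular}{@{}llll@{}}
\toprule
\textbf{Reports per agency} & \textbf{\citet{essaidi}} & \textbf{This paper} & \textbf{Tightness}\\
\midrule
None ($\OPT\le1/2$) & $\Omega(\max\{m,1/\OPT\})$ & $\Theta(m/\OPT)$ & order\\
One fixed bit, any $m$ & $4L+O(1)$ & $(1+o(1))L/\ln2$ & order, if $m\ge L$ $^\dagger$\\
One fixed bit, $m=o(L)$ & $4L+O(1)$ & $(1+o(1))L/\ln(L/m)$ & leading constant $^\dagger$\\
One bit, public seed, any $m$ & $4L+O(1)$ & $\Theta(L/\ln L)$ & order, all protocols\\
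Fixed ladder & $8$, with $O(\log L)$ bits & $1/(1-\eta)$, with & additive $O(1)$ bits,\\
 & & $\log_2(L/\eta)+O(1)$ bits & all protocols, $\eta\le1/2$\\
\bottomrule
\multicolumn{4}{@{}l}{$^\dagger$ Among simultaneous protocols with private coins.}
\end{tabular}
\end{center}

\paragraph{Serving above the threshold beats the logarithm.}
The hard instances spread welfare over about $L$ scales. Serving one scale uses only about a $1/L$ share of the supplies. A well-supplied agency can therefore serve far above its threshold and collect a whole window of scales. With one fixed common threshold, this gains the factor $\ln(L/m)$.

\paragraph{Random sentinels remove the dependence on $m$.}
When there are many small agencies, serving above the threshold can be very expensive. We let a random sample of agencies use higher thresholds, and stop service at the lowest one that is flagged. Sampling each agency in proportion to the price of its resource bounds the expected cost, whatever the number of agencies.

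\paragraph{Richer messages do not improve the rates.}
One family of instances gives the matching lower bounds. With a single supplier, it defeats interactive protocols. With many suppliers, each concerned with its own range of scales, it defeats every simultaneous protocol with private coins. For one bit and $m\ge L$, a public seed is thus worth a factor $\Theta(\ln L)$.

\subsection{Positioning and scope}

The closest work, and the only earlier one on this model that we know of, is \citet{essaidi}. We take from it the model, the use of geometric ladders, and the idea of charging a protocol's load to the optimum. Our hard instances build on its equal-revenue and target--decoy families. That paper also announces a companion result for finite-transcript protocols, based on counting transcripts, without giving a formal statement. Theorem~\ref{thm:lower-all} starts from the same count.

Allocation in teams with limited messages goes back to \citet{groves}. Welfare under small message spaces has been studied for auctions \citep{bns} and nonlinear pricing \citep{byz}. Random thresholds are a known device in one-bit estimation \citep{wis}; see \citet{lau} for recent work on non-adaptive one-bit queries. Public coins are known to outperform private coins in simultaneous communication \citep{babai} and distributed inference \citep{act}.

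Three standard tools enter the proofs. We resample from a conditional distribution, as in \citet{hl}. We turn guarantees that hold for every price vector into a lottery, in the manner of \citet{cv}. We also use the sparsity of vertices of a linear program, as in \citet{lst}.

\paragraph{Relation to the earlier lower bound.}
Theorem~4.4 of \citet{essaidi} shows that a logarithmic loss is unavoidable when the service level equals the threshold. We do not contradict it. Our protocols use the same uplink budget, supplies and objective, but may serve at other levels and may exempt some agencies from serving. Our guarantees concern actual welfare and actual loads, rather than the conservative linear program of that paper.

\subsection{Organization}

Section~\ref{sec:model} defines the protocol classes and states the main theorem. Section~\ref{sec:local} treats the case of no communication. Sections~\ref{sec:common} and~\ref{sec:specific} construct the protocols, and Section~\ref{sec:lower} gives the lower bounds. Section~\ref{sec:scope} lists the limits of the results. All proofs are in Appendix~\ref{app}.

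\section{Model and protocol classes}\label{sec:model}

\subsection{Benchmarks}

An instance consists of $m\ge2$ agencies, a known Borel distribution of types $\bw\in[0,1]^m$, and supplies $q_j\ge0$. Top-ups $X_j\in[0,1-w_j]$ are \emph{feasible} if each \emph{load} $\E X_j$ is at most $q_j$. Expectations are over the type and all coins, and coins are independent of the type. Utility is $u=\min_j(w_j+X_j)$ and welfare is $\SW=\E u$. To \emph{top up to $t$} means to supply $(t-w_j)_+$.

The best feasible welfare is $\OPT$ when top-ups may depend on all of $\bw$, and $\DEC$ when $X_j$ depends only on $w_j$. The value $\OPT$ is attained, by weak compactness in $L^2$ \citep[Appendix~A]{essaidi}. Let $u^\star(\bw)$ be the utility under an optimal allocation. Then
\begin{equation}\label{eq:opt}
\E u^\star=\OPT,\qquad \E(u^\star-w_j)_+\le q_j\quad\text{for all }j.
\end{equation}

\subsection{Protocols}

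In a one-round protocol, each agency sends a report to a clearing rule. The rule uses the reports and its own coins to broadcast an instruction. Each agency then chooses its top-up from the instruction and its own information. As in \citet{essaidi}, we count the uplink only. For $r\ge1$ we consider four classes.

\begin{itemize}
\item \textbf{Fixed thresholds} ($\mathrm{fix}$). There is one round. Agency $j$ has a deterministic list of at most $r$ thresholds and reports how many of them are at most $w_j$.
\item \textbf{Simultaneous} ($\mathrm{sim}$). There is one round. Agency $j$ reports one of $r+1$ symbols, as an arbitrary function of $w_j$ and its private coins.
\item \textbf{Public thresholds} ($\mathrm{pub}$). This is the first class with the lists drawn from a public seed.
\item \textbf{Unrestricted} ($\mathrm{all}$). Any interaction and any coins are allowed, and $X_j$ depends on $w_j$, the transcript and the coins. With the coins and the other coordinates held fixed, the transcript must take at most $r+1$ values as $w_j$ varies.
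\end{itemize}
A budget of $b$ bits per agency corresponds to $r=2^b-1$. The last class then contains every blackboard protocol in which each agency writes at most $b$ bits.

For a class $\mathcal C$, let $\rho_{\mathcal C}=\rho_{\mathcal C}(L,m,r)$ be the supremum, over $m$-agency instances with $\OPT\ge e^{-L}$, of $\OPT$ divided by the supremum of feasible welfare in $\mathcal C$. By inclusion,
\begin{equation}\label{eq:order}
\rall\le\rsim\le\rfix,\qquad \rall\le\rpub\le\rfix.
\end{equation}

\subsection{The frontier}

\begin{theorem}[Welfare--communication frontier]\label{thm:main}
Let $L\ge1$, $m\ge2$ and $r\ge1$. The constants in \textup{(a)} and \textup{(b)} are absolute.
\begin{enumerate}
\item[(a)] Both $\rfix-1$ and $\rsim-1$ are $\displaystyle\Theta\!\left(\frac{L/r}{\ln(2+L/(r+m))}\right)$.
\item[(b)] Both $\rpub-1$ and $\rall-1$ are $\displaystyle\Theta\!\left(\frac{L/r}{\ln(2+L/r)}\right)$.
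\item[(c)] If $r$ is fixed and $L/m\to\infty$, then $\rfix$ and $\rsim$ equal $(1+o(1))L/(r\ln(L/m))$. If $m$ is fixed and $L/r\to\infty$, then all four ratios equal $(1+o(1))L/(r\ln(L/r))$.
\end{enumerate}
\end{theorem}

\begin{corollary}[Bits for near-optimal welfare]\label{cor:bits}
Let $0<\eta\le1/2$. In each of the four classes, the least number of bits per agency that guarantees $(1-\eta)\OPT$ on all $m$-agency instances with $\OPT\ge e^{-L}$ is within an absolute constant of $\log_2(L/\eta)$.
\end{corollary}

\section{The price of no communication}\label{sec:local}

Agencies with very small supplies contribute little. We may ask them to supply nothing and treat their coordinates as a ceiling on utility.

\begin{lemma}[Ceiling reduction]\label{lem:ceiling}
For $\eta\in(0,1)$, let $P=\{j:q_j<\eta\OPT/m\}$ and $s=\min_{j\in P}w_j$, with $s=1$ if $P$ is empty. Then $\E s\ge(1-\eta)\OPT$.
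\end{lemma}

A first consequence is an upper bound on the loss from local information. It is tight, so the two losses $m$ and $1/\OPT$ found by \citet{essaidi} multiply.

\begin{proposition}[Tight local-information loss]\label{prop:local}
Every instance has $\DEC\ge\OPT^2/(4m)$. For every $m\ge2$ and $v\in(0,1/2]$, some instance has $\OPT=v$ and $\DEC\le2v^2/(m-1)$.
\end{proposition}

\section{Common-threshold referrals}\label{sec:common}

In this section all agencies use the same fixed thresholds. Their reports reveal the largest threshold $a$ that does not exceed the ceiling $s$. In the first protocol, the agencies outside $P$ then top up to a large multiple of $a$.

\begin{theorem}[Serving above the threshold]\label{thm:over}
If $z=L/(rm)$ exceeds an absolute constant, then $r$ fixed common thresholds achieve a loss ratio of at most
\[
\left(1+O\!\left(\frac{\ln\ln z}{\ln z}\right)\right)\frac{L}{r\ln z}.
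\]
\end{theorem}

The second protocol works for any $m$. The clearing rule draws a value from the conditional law of $u^\star$ given the reports. Each agency supplies what it would need to reach that value from the top of its reported interval.

\begin{lemma}[Resampling certificate]\label{lem:resample}
Let $0=\mu_0<\mu_1<\dots<\mu_r<\mu_{r+1}=1$. The common thresholds $\mu_1,\dots,\mu_r$ support a feasible protocol with $\SW\ge\E\psi(u^\star)$, where
\[
\psi(v)=\min_{0\le\ell\le r}\bigl\{\mu_\ell+(v-\mu_{\ell+1})_+\bigr\}.
\]
\end{lemma}

The loss $v-\psi(v)$ is the length of the longest piece into which the thresholds cut $[0,v]$. It vanishes as the ladder is refined, whereas the half-utility certificate of \citet{essaidi} always loses at least a factor of two.

\begin{theorem}[Ladders for any number of agencies]\label{thm:ladder}
On every instance with $\OPT>0$, fixed common thresholds achieve each of the following.
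\begin{enumerate}
\item[(i)] With one threshold, $\SW\ge(\OPT-2^{-n})/n$ for any integer $n\ge1$.
\item[(ii)] With $r$ thresholds, $\SW\ge r(\OPT-2^{-n})/(2n)$ for any integer $n\ge r$.
\item[(iii)] With $r$ thresholds, $\SW\ge\bigl(1-\frac{2\ln(1+1/\OPT)}{r+1}\bigr)\OPT$.
\end{enumerate}
\end{theorem}

Taking $n=\lceil\log_2(Le^L)\rceil$ in (i) gives the ratio $(1+o(1))L/\ln2$ in the table.

\section{Agency-specific thresholds}\label{sec:specific}

Theorem~\ref{thm:over} has the product $rm$ inside the logarithm. To reach $r+m$, or $r$ alone, we split the utility range into windows and treat each separately.

A \emph{block} is a deterministic threshold protocol that need not respect the supplies. Its \emph{credit} in a window $[a,Ba]\subseteq(0,1]$ is $\E(\min\{u,Ba\}-a)_+$. We compare it with the optimum through
\[
V=\E\bigl[\min\{u^\star,Ba\}\,\ind\{u^\star\ge3a\}\bigr],\qquad
c_j=\int_a^{Ba}\Prob[w_j<t<u^\star]\,dt.
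\]

\begin{lemma}[Window certificate]\label{lem:window}
Let $B\ge4$, $0<a\le1/B$ and $0<\gamma\le1/(100B)$, and put $\xi=(50\gamma B)^{1/(16\gamma)}$. There are finite lotteries over blocks, with expected load at most $c_j/(4\gamma)$ for every $j$, of both of the following kinds:
\begin{enumerate}
\item[(i)] at most two thresholds per agency, and expected credit at least $V/13$;
\item[(ii)] one threshold per agency, and expected credit at least $V/13-a\xi$.
\end{enumerate}
\end{lemma}

No bound here depends on $m$. The error in (ii) arises because an agency whose only threshold is high cannot also reveal that its coordinate is very low. We will choose $\gamma$ so that this error is much smaller than $\OPT$.

Credits in different windows add up. A public seed can activate a few windows at random, which pays for the factor $1/(4\gamma)$ in the loads. Without a seed, we select blocks through a linear program that has an optimal solution with $O(r+m)$ nonzero variables.

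\begin{theorem}[Recovery from windows]\label{thm:windows}
There is an absolute constant $C$ such that:
\begin{enumerate}
\item[(i)] if $r\ge1$ and $L/r\ge C$, then $\rpub=O\bigl(L/(r\ln(L/r))\bigr)$;
\item[(ii)] if $r\ge2$ and $L/(r+m)\ge C$, then $\rfix=O\bigl(L/(r\ln(L/(r+m)))\bigr)$.
\end{enumerate}
\end{theorem}

\section{Obstructions for arbitrary messages}\label{sec:lower}

In the hard instances, an agency with no supply sees an equal-revenue ceiling. Each individual needs one supplier, whose identity is a noisy signal of the scale of the ceiling.

\begin{definition}[Labelled equal-revenue family]\label{def:family}
Fix an integer $M\in[1,m-1]$ and reals $N\ge1$ and $\alpha\in(0,1]$. Put $\Delta=N/M$ and $\eps=\alpha e^{-N}$. Let $Y$ have sub-probability density $\alpha e^{-y}$ on $(0,N)$, and let $Z$ be an independent exponential variable of mean one. The ceiling and the label are
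\[
s=e^{Y-N},\qquad K=\min\{M,\lceil Y/\Delta+Z\rceil\}.
\]
On the remaining mass, $s=0$ and $K$ is uniform on $\{1,\dots,M\}$. Number the agencies from $0$. The type has $w_0=s$, $w_K=0$, and all other coordinates equal to one. The supplies are $q_k=\E[s\ind\{K=k\}]$ for $1\le k\le M$, and zero otherwise.
\end{definition}

Feasibility forces $u\le\min\{s,X_K\}$ almost surely, and $X_K=s$ is feasible. Hence
\begin{equation}\label{eq:family}
\OPT=\E s=\eps N,\qquad \Prob[s>0]\le\alpha,\qquad \Prob[s>t]\le\eps/t\quad(t>0).
\end{equation}
We always take $N=L-\ln(1/\alpha)\ge1$, so that $\OPT=Ne^{-L}\ge e^{-L}$.

\begin{theorem}[Unrestricted lower bound]\label{thm:lower-all}
Let $h=L/r$. Then $\rall\ge1+\min\{1,h\}/64$. If $h\ge1$, then also $\rall\ge(h-\ln h)/(1+\ln h)$.
\end{theorem}

With many suppliers, agency $0$ must use one reporting rule for all of them. Each report is then useful only over a range of about $\ln\Delta$ scales.

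\begin{theorem}[Simultaneous lower bound]\label{thm:lower-sim}
There is an absolute constant $C\ge1$ such that, for all $L\ge11$,
\[
\rsim\ge\frac{L-\ln(8L^2)}{r\,\bigl(\ln(2+L/m)+C\bigr)}.
\]
\end{theorem}

\section{Implementation and scope}\label{sec:scope}

\begin{itemize}
\item \textbf{Public seeds.} Loads are averaged over the seed, so it must be redrawn for each individual. Thresholds chosen once, and required to be feasible as chosen, fall under Theorem~\ref{thm:main}(a).
\item \textbf{The downlink.} The protocol of Theorem~\ref{thm:over} broadcasts one of $r+1$ symbols. The others may broadcast longer instructions. The lower bounds allow this.
\item \textbf{Computation.} The protocols of Section~\ref{sec:common} are explicit given the distribution and an optimum. Lemma~\ref{lem:window} is an existence statement, and we claim no running time for it.
\item \textbf{Constants.} Theorem~\ref{thm:main} identifies the leading constant only in the regimes of part (c).
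\end{itemize}

\section{Conclusion}

Once the service level is separated from the threshold, threshold reports achieve the best possible rate at every budget. Fixed thresholds match all private-coin simultaneous protocols, and publicly random thresholds match all interactive ones. The logarithmic loss of a single bit persists only when there is no public seed and the number of agencies is at least of order $\ln(1/\OPT)$. The leading constant for one bit with a public seed and unboundedly many agencies remains open.

\appendix
\section{Proofs}\label{app}

\subsection{No communication}

\begin{proof}[Proof of Lemma~\ref{lem:ceiling}]
Pointwise, $u^\star\le s+\sum_{j\in P}(u^\star-w_j)_+$. By \eqref{eq:opt}, the sum has expectation at most $\eta\OPT$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:local}]
Apply Lemma~\ref{lem:ceiling} with $\eta=1/2$, and put $x=\OPT/(2m)$. Let each $j\notin P$ give $\min\{x,1-w_j\}$ to everyone. This is feasible, and $u\ge\min\{s,x\}\ge xs$. So $\DEC\ge\OPT^2/(4m)$.

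For the converse, give agency $0$ no supply and each other agency supply $v/(m-1)$. For $1\le k\le m-1$, target $k$ has mass $v/(m-1)$, coordinate $k$ equal to zero, and all other coordinates equal to one. The rest of the population has type zero. Serving all targets is feasible and $\E w_0=v$, so $\OPT=v$. Agency $k\ge1$ sees zero on mass at least $1/2$, so a local rule supplies at most $2v/(m-1)$ there. This bounds the utility of each target, and the zero type has utility zero.
\end{proof}

\subsection{Common thresholds}

\begin{proof}[Proof of Theorem~\ref{thm:over}]
Set
\[
\eta=\frac1{\ln z},\qquad B=\frac z{\ln^3z},\qquad
n=\max\left\{r,\left\lceil\frac{L+\ln(1/\eta)}{\ln B}\right\rceil\right\},\qquad a_i=B^{-i}.
\]
For large $z$ we have $\eta<1/2$ and $B\ge2$. Also $a_n\le\eta\OPT$. Take $P$ and $s$ from Lemma~\ref{lem:ceiling}, and put $q=\eta\OPT/m$. For an $r$-element set $J\subseteq\{1,\dots,n\}$, define
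\[
G_J=\sum_{i\in J}\int_{a_i}^{Ba_i}\Prob[s>t]\,dt,\qquad C_J=\sum_{i\in J}Ba_i\,\Prob[s\ge a_i].
\]
Use the thresholds $a_i$ with $i\in J$. The clearing rule finds the largest of them with $a_i\le s$, if there is one. With probability $1/(1+C_J/q)$, it has all agencies outside $P$ top up to $Ba_i\le1$. Each of their loads is at most $C_J/(1+C_J/q)\le q$, so the protocol is feasible.

A served type has utility at least $\min\{s,Ba_i\}$. This is at least the length of $[0,s]\cap\bigcup_{i'\in J}[a_{i'},Ba_{i'}]$. Therefore $\SW\ge G_J/(1+C_J/q)$.

The $n$ windows tile $[a_n,1]$, and $\sum_ia_i\ind\{a_i\le s\}\le2s$. So, averaged over all $J$, the quantity $G_J$ is at least $(r/n)(\E s-a_n)$ and $C_J$ is at most $(r/n)2B\,\E s$. Some $J$ does at least as well as the ratio of the averages:
\[
\SW\ge\frac{\E s-a_n}{n/r+2B\,\E s/q}\ge\frac{(1-2\eta)\OPT}{n/r+2Bm/\eta}.
\]
The second inequality holds because the middle expression increases with $\E s$, and $\E s\ge(1-\eta)\OPT$. Finally,
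\[
\frac{2Bm}{\eta}=\frac{2L}{r\ln^2z},\qquad
\frac nr\le1+\frac{L+\ln\ln z}{r(\ln z-3\ln\ln z)}.
\]
Since $L/r\ge z$, the stated bound follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:resample}]
Agency $j$ reports $\ell_j=\max\{\ell\le r:\mu_\ell\le w_j\}$, so $\mu_{\ell_j}\le w_j\le\mu_{\ell_j+1}$. The clearing rule draws $v$ from the conditional law of $u^\star$ given all the reports. Agency $j$ supplies $X_j=(v-\mu_{\ell_j+1})_+\le1-w_j$. The reports have the same joint law with $v$ as with $u^\star$. Hence
\[
\E X_j=\E(u^\star-\mu_{\ell_j+1})_+\le\E(u^\star-w_j)_+\le q_j.
\]
Also $w_j+X_j\ge\psi(v)$ for every $j$, and $v$ has the law of $u^\star$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ladder}]
Let $d_\mu(v)=\min\{\mu,(v-\mu)_+\}$, the length of $[\mu,2\mu]\cap[0,v]$. Then
\[
\sum_{i=1}^n\E d_{2^{-i}}(u^\star)\ge\OPT-2^{-n}.
\]
With one threshold $\mu$ we have $\psi=d_\mu$, so the largest term gives (i).

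For (ii), use the $r$ dyadic points with the largest terms. For each $\ell$,
\[
\sum_{1\le i\le\ell}d_{\mu_i}(v)\le2\mu_\ell,\qquad \sum_{\ell<i\le r}d_{\mu_i}(v)\le(v-\mu_{\ell+1})_+.
\]
Thus $\psi\ge\frac12\sum_{i=1}^rd_{\mu_i}$, which gives (ii).

For (iii), put $\delta=\OPT$, $\beta=(1+1/\delta)^{1/(r+1)}$ and $\mu_\ell=\delta(\beta^\ell-1)$. Since $\mu_\ell+\delta=(\mu_{\ell+1}+\delta)/\beta$, we have $\psi(v)+\delta\ge(v+\delta)/\beta$. Hence $\SW\ge(2/\beta-1)\OPT\ge(1-2\ln\beta)\OPT$.
\end{proof}

\subsection{Agency-specific thresholds}

\begin{proof}[Proof of Lemma~\ref{lem:window}]
Measure all quantities in units of $a$, so that the window is $[1,B]$. Put $\xi'=0$ in case (i) and $\xi'=\xi$ in case (ii). Fix prices $\lambda\in\mathbb R_+^m$, and write $\lambda(A)=\sum_{j\in A}\lambda_j$. We first construct a random block whose profit
\[
\Phi(\bw)=\E\Bigl[(\min\{u,B\}-1)_+-\sum_j\lambda_jX_j\Bigm|\bw\Bigr]
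\]
satisfies, for every type,
\begin{equation}\label{eq:pointwise}
\Phi(\bw)\ge\frac{\min\{u^\star,B\}\ind\{u^\star\ge3\}}{12}-\frac1{4\gamma}\sum_j\lambda_j\int_1^B\ind\{w_j<t<u^\star\}\,dt-\xi'.
\end{equation}

\paragraph{The random block.}
Call agency $j$ \emph{light} if $\lambda_j\le\gamma$, and \emph{heavy} otherwise. Independently, each light agency becomes a \emph{sentinel} with probability $8\lambda_j(B-2)<1$ and then draws $\theta_j$ uniformly from $(2,B)$. Every non-sentinel uses the threshold $2$. A sentinel uses $\theta_j$, and in case (i) it also uses $2$.

Let $S=\{j:w_j<2\}$, and let $\widehat S$ consist of the members of $S$ that use the threshold $2$. The reports determine $\widehat S$ and
\[
T=\min\bigl(\{B\}\cup\{\theta_j:j\text{ is a sentinel and }w_j<\theta_j\}\bigr)\ge2.
\]
The type is \emph{admitted} if $\lambda(\widehat S)\le\gamma$. In that case every light agency tops up to $T$. Nothing else is supplied. Every heavy member of $S$ lies in $\widehat S$ and prevents admission. So an admitted type has $u\ge2$ and earns credit at least one.

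\paragraph{The cost of admission.}
Fix $\bw$ and put $\sigma=\lambda(S)$. Condition on which members of $S$ are sentinels. This determines admission; suppose the type is admitted. The non-sentinels in $S$ have total price at most $\gamma$, so they cost at most $\gamma B\le1/8$.

Let $J$ be the set of all other light agencies. Conditionally and independently, each $j\in J$ has a sentinel threshold with sub-probability density at least $8\lambda_j$ on $(2,B)$. Indeed, the density is $8\lambda_j$ if $j\notin S$, and $1/(B-2)$ if $j\in S$. For $t\in[2,B]$, put
\[
D(t)=\sum_{j\in J}\lambda_j\bigl(t-\max\{w_j,2\}\bigr)_+.
\]
Then
\[
\Prob[T>t]\le\prod_{j\in J}\Bigl(1-8\lambda_j\bigl(t-\max\{w_j,2\}\bigr)_+\Bigr)\le e^{-8D(t)},
\]
so $\E D(T)\le\int_2^BD'(t)e^{-8D(t)}\,dt\le1/8$. The agencies in $J$ cost at most $2\sigma+D(T)$. The conditional expected cost of admission is therefore at most $1/4+2\sigma$.

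\paragraph{The profit is at least $-\xi'$.}
If $\sigma\le1/8$, that cost is at most $1/2$, while the credit on admission is at least one. Hence
\begin{equation}\label{eq:half}
\Phi(\bw)\ge\tfrac12\,\E\bigl[(\min\{u,B\}-1)_+\mid\bw\bigr]\ge0.
\end{equation}
Suppose $\sigma>1/8$. In case (i), $\widehat S=S$, so the type is never admitted and $\Phi(\bw)\ge0$.

In case (ii), admission requires the sentinels in $S$ to have total price at least $\sigma-\gamma\ge\sigma/2$. That total, divided by $\gamma$, is a sum of independent $[0,1]$-valued variables with mean at most $\nu=8B\sigma$. By the Chernoff bound, such a sum is at least $y\ge\nu$ with probability at most $(e\nu/y)^y$. Taking $y=\sigma/(2\gamma)$, admission has probability at most
\[
(16e\gamma B)^{\sigma/(2\gamma)}\le\xi^{8\sigma}.
\]
Since $1/4+2\sigma\le4\sigma$, we get $\Phi(\bw)\ge-4\sigma\xi^{8\sigma}\ge-\xi$. The last step uses $\xi\le1/e$, which gives $x\xi^x\le\xi$ for $x\ge1$.

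\paragraph{Proof of \eqref{eq:pointwise}.}
The bound $\Phi\ge-\xi'$ settles the case $u^\star<3$. Otherwise put $v=\min\{u^\star,B\}\ge3$ and $A=\{j:w_j<2v/3\}\supseteq S$.

If $\lambda(A)>\gamma$, the sum in \eqref{eq:pointwise} is at least $\gamma v/3$. The right side is then at most $-\xi'$, and we are done.

If $\lambda(A)\le\gamma$, then $A$ contains only light agencies and the type is always admitted. The probability that $A$ contains a sentinel is at most $8\gamma B\le1/2$. When it contains none, $T\ge2v/3$, so $u\ge2v/3$ and the credit is at least $2v/3-1\ge v/3$. Now \eqref{eq:half} gives $\Phi(\bw)\ge v/12$.

\paragraph{Removing the prices.}
Let $\mathcal Z\subset\mathbb R^{m+1}$ be the closed convex hull of the vectors $(g,x)$ of credit and loads of all blocks of the permitted kind. It is compact. Put $g^0=V/12-\xi'$ and $x^0_j=c_j/(4\gamma)$. Averaging \eqref{eq:pointwise} over types gives
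\begin{equation}\label{eq:dual}
\max_{(g,x)\in\mathcal Z}(g-\lambda\cdot x)\ge g^0-\lambda\cdot x^0\qquad\text{for all }\lambda\ge0.
\end{equation}
Suppose $\mathcal Z$ misses the closed convex set $\{g\ge g^0,\ x\le x^0\}$. Strict separation then gives $(\lambda_0,\lambda)\ge0$ with $\lambda_0g-\lambda\cdot x<\lambda_0g^0-\lambda\cdot x^0$ on $\mathcal Z$. The block that supplies nothing rules out $\lambda_0=0$, and \eqref{eq:dual} rules out $\lambda_0>0$.

So for each $\delta>0$, some finite lottery has credit at least $g^0-\delta$ and loads at most $x^0_j+\delta$. Scale down each agency's top-ups until its load is at most $x^0_j$. Utility falls by at most the sum of the reductions, so the credit remains at least $g^0-(m+1)\delta$. If $V>0$, a small $\delta$ completes the proof. If $V=0$, supply nothing.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:windows}]
Given $B$ and $\gamma$, put $n=\lceil(L+\ln6)/\ln B\rceil$ and $a_i=B^{-i}$. Apply Lemma~\ref{lem:window} to each window $[a_i,Ba_i]$, $1\le i\le n$, and write $V_i$ and $c_{ij}$ for its parameters. By \eqref{eq:opt}, $\sum_ic_{ij}\le q_j$.

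If $u^\star\ge3a_n$, the least $i\ge1$ with $u^\star\ge3a_i$ satisfies $\min\{u^\star,Ba_i\}\ge u^\star/3$. Since $3a_n\le\OPT/2$, it follows that $\sum_iV_i\ge\OPT/6$. As $\sum_ia_i\le1$, the $n$ lotteries together have
\begin{equation}\label{eq:total}
\text{credit at least }\OPT/78-\xi',\qquad\text{loads at most }q_j/(4\gamma),
\end{equation}
where $\xi'=0$ for two-threshold blocks and $\xi'=\xi$ for one-threshold blocks.

Blocks from distinct windows can be run together. Each agency uses the union of its thresholds and supplies the largest top-up requested. Its load is at most the sum of its loads in the blocks. The utility is at least that of each block, and the windows have disjoint interiors, so welfare is at least the sum of the credits.

\paragraph{Public seed, $r\ge2$.}
Put $h=L/r$, $B=\sqrt h$, $\gamma=1/(100B)$ and $k=\lfloor r/2\rfloor\ge r/3$. The seed selects at most $k$ windows, each with marginal probability $\tau=\min\{4\gamma,k/n\}$. It draws a two-threshold block from the lottery of each selected window. By \eqref{eq:total}, this is feasible and has welfare at least $\tau\OPT/78$. Moreover $1/\tau=O(\sqrt h+h/\ln h)=O(h/\ln h)$.

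\paragraph{Public seed, $r=1$.}
Put $B=\sqrt L$ and $\gamma=(\ln L)/(100L)$. For large $L$ we have $\gamma\le1/(100B)$ and $50\gamma B\le L^{-1/3}$. Therefore
\[
\xi\le\exp\!\left(-\frac{\ln L}3\cdot\frac{100L}{16\ln L}\right)\le e^{-2L}\le\frac{\OPT}{156}.
\]
The seed selects at most one window, each with probability $\tau=\min\{4\gamma,1/n\}=\Omega((\ln L)/L)$, and draws a one-threshold block for it. This is feasible and has welfare at least $\tau\OPT/156$.

\paragraph{Fixed thresholds, $r\ge2$.}
Put $R=r+m$, $z=L/R$, $B=\sqrt z$ and $\gamma=1/(100B)$. Introduce a variable $y_{i\Pi}\ge0$ for each block $\Pi$ in the two-threshold lottery of window $i$. Maximize $\sum_{i,\Pi}y_{i\Pi}\,\mathrm{credit}_i(\Pi)$ subject to
\[
\sum_\Pi y_{i\Pi}\le1\ \ (\text{all }i),\qquad
\sum_{i,\Pi}y_{i\Pi}\le R,\qquad
\sum_{i,\Pi}y_{i\Pi}\,\mathrm{load}_j(\Pi)\le q_j\ \ (\text{all }j).
\]
The lotteries scaled by $\tau=\min\{4\gamma,R/n\}=\Omega((\ln z)/z)$ form a feasible point. So the optimum is at least $\tau\OPT/78$.

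Take an optimal vertex. Its number of positive variables is at most the number of displayed constraints that are tight. At most $R$ window constraints are tight, so there are at most $R+1+m\le2R$ positive variables. Keep the $\lfloor r/2\rfloor$ variables that contribute most, or all of them if there are fewer. They carry at least an $r/(6R)$ share of the objective.

Each agency now fixes the union of its thresholds in the kept blocks, which has size at most $r$. In each window, the clearing rule uses its own coins to run at most one kept block, with probabilities $y_{i\Pi}$. This is feasible, and the loss ratio is $O(R/(r\tau))=O(L/(r\ln z))$.
\end{proof}

\subsection{Obstructions}

\begin{proof}[Proof of Theorem~\ref{thm:lower-all}]
Use Definition~\ref{def:family} with $M=1$, and write $X=X_1$. Only $w_0=s$ varies. Once all coins are fixed, $X$ is therefore a function of $s$ with at most $r+1$ values. Also $\SW\le\E\min\{s,X\}$ and $\E X\le\OPT$.

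\paragraph{First bound.}
Take $\alpha=1$ and $N=L$. From $\min\{s,X\}=(s+X-|s-X|)/2$ we get $\SW\le\OPT-\E|s-X|/2$.

Fix the coins and put $d=\min\{1,L/(4(r+1))\}$. The values $y\in(0,L)$ for which $\ln s=y-L$ lies within $d$ of the logarithm of a positive value of $X$ have measure at most $2d(r+1)\le L/2$. Elsewhere, $|1-X/s|\ge1-e^{-d}\ge d/2$. Thus
\[
\E|s-X|\ge\eps\int_0^L|1-X/s|\,dy\ge\frac{\eps Ld}4=\frac d4\,\OPT.
\]
Averaging over the coins gives $\SW\le(1-d/8)\OPT$, and $d\ge\min\{1,h\}/8$.

\paragraph{Second bound.}
Take $\alpha=1/h$ and $N=L-\ln h\ge L-\ln L\ge1$. Fix the coins, and split $\E[\min\{s,X\}-\alpha X]$ according to the value of $X$.

Let $x_0$ be the value at $s=0$. The event $\{X=x_0\}$ contains $\{s=0\}$, so $\Prob[s>0\mid X=x_0]\le\Prob[s>0]\le\alpha$. This value therefore contributes at most zero. By \eqref{eq:family}, each of the at most $r$ other values $x$ contributes at most
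\[
\E(\min\{s,x\}-\alpha x)_+=\int_{\alpha x}^x\Prob[s>t]\,dt\le\eps\ln h.
\]
Averaging over the coins gives $\SW\le\alpha\OPT+r\eps\ln h$. Hence
\[
\frac{\SW}{\OPT}\le\frac1h+\frac{r\ln h}{L-\ln h}\le\frac{1+\ln h}{h-\ln h}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower-sim}]
The claim is trivial if $r>L$, so let $r\le L$. Use Definition~\ref{def:family} with
\[
\alpha=\frac1{8L^2},\qquad N=L-\ln(8L^2)\ge4,\qquad M=\min\{m-1,\lfloor N/2\rfloor\}.
\]
Then $2\le\Delta\le\max\{3,2L/m\}$.

\paragraph{Three properties of the labels.}
Let $\phi_k(y)=\Prob[K=k\mid Y=y]$. For $0<y'<y<N$,
\begin{equation}\label{eq:labels}
\phi_k(y')\ge e^{-(y-y')/\Delta}\phi_k(y),\qquad
\sum_k\sqrt{\phi_k(y)}\le4,\qquad
q_k\le2\eps\Delta.
\end{equation}
The first inequality holds pointwise for the densities of $y'/\Delta+Z$ and $y/\Delta+Z$.

For the second, the label is at least $\lceil y/\Delta\rceil$, and it exceeds this by $i\ge1$ only if $Z>i-1$. So the sum is at most $1+\sum_{i\ge0}e^{-i/2}<4$.

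For the third, $q_k=\eps\int_0^N\phi_k(y)\,dy$. Given $Z$, the values of $y$ that produce label $k$ have measure at most $\Delta$ if $k<M$, and at most $\Delta(1+Z)$ if $k=M$.

\paragraph{The value of one report.}
Fix a report $c$ of agency $0$, and let $p(y)$ be its probability when $Y=y$. The label determines every other coordinate, and coins are private. So, given the label $k$ and the report $c$, the top-up $X_k$ is independent of $s$. Let $x_k$ be its conditional mean, taken to be zero if the event is null. By Jensen's inequality, the welfare earned on report $c$ is at most
\[
W_c=\int_0^Np(y)\sum_k\alpha e^{-y}\phi_k(y)\min\{e^{y-N},x_k\}\,dy.
\]
Put $\kappa=1-1/\Delta$ and $H(y)=\int_0^yp(y')e^{\kappa(y-y')}\,dy'$. Feasibility and \eqref{eq:labels} give, for every $y$ and $k$,
\[
2\eps\Delta\ge x_k\Prob[K=k,\ c]\ge x_k\int_0^y\alpha e^{-y'}\phi_k(y')p(y')\,dy'\ge x_k\,\alpha e^{-y}\phi_k(y)H(y).
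\]
Using $\sum_k\phi_k=1$, the inequality $\min\{\phi,t\}\le\sqrt{\phi t}$, and \eqref{eq:labels} again, we obtain
\[
W_c\le\eps\int_0^Np(y)\sum_k\min\left\{\phi_k(y),\frac{2\Delta}{H(y)}\right\}dy
\le\eps\int_0^Np(y)\min\left\{1,\sqrt{\frac{32\Delta}{H(y)}}\right\}dy.
\]
The function $H$ is absolutely continuous, and $H'=p+\kappa H\ge\kappa p(1+H)$ almost everywhere. Substituting $t=H(y)$ gives
\[
W_c\le\frac\eps\kappa\int_0^\infty\min\left\{1,\sqrt{\frac{32\Delta}t}\right\}\frac{dt}{1+t}
\le\frac\eps\kappa\bigl(\ln(1+32\Delta)+2\bigr)\le\eps\bigl(\ln\Delta+O(1)\bigr).
\]

\paragraph{One report is nearly worthless.}
Some report $c_0$ has probability at least $1/(r+1)$ when $s=0$. Since $\Prob[s=0]\ge1/2$, we have $\Prob[K=k,\ c_0]\ge1/(2M(r+1))$ for every $k$. For this report, feasibility gives $x_k\le4\eps N(r+1)\le8\eps L^2$. Hence $W_{c_0}\le8\alpha\eps L^2=\eps$.

Summing over reports, $\SW\le\eps+r\eps(\ln\Delta+O(1))$. The theorem follows from $\OPT=\eps N$ and the bound on $\Delta$.
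\end{proof}

\subsection{The frontier}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $h=L/r$. We use \eqref{eq:order} throughout.

\paragraph{Upper bounds.}
We always have $\rfix-1=O(h)$. For $h\le1/8$ this follows from Theorem~\ref{thm:ladder}(iii) and $\ln(1+e^L)\le2L$. For $h>1/8$ it follows from Theorem~\ref{thm:ladder}(ii) with $n=\max\{r,\lceil L/\ln2\rceil+1\}$.

This gives (a) when $L/(r+m)$ is bounded, and (b) when $h$ is bounded. The rest of (b) is Theorem~\ref{thm:windows}(i). The rest of (a) is Theorem~\ref{thm:over} for $r=1$, and Theorem~\ref{thm:windows}(ii) for $r\ge2$.

\paragraph{Lower bounds.}
Theorem~\ref{thm:lower-all} gives (b): use its first bound for bounded $h$ and its second for large $h$. If $m\le r$, the rates in (a) and (b) agree within a factor of two, so (a) follows as well.

Let $m>r$. The rate in (a) is then within a factor of two of $t=h/\ln(2+L/m)$. If $t$ exceeds a large absolute constant, then $L\ge11$, and Theorem~\ref{thm:lower-sim} gives $\rsim=\Omega(t)$, hence $\rsim-1=\Omega(t)$. Otherwise $t=O(\min\{1,h\})$, and the first bound of Theorem~\ref{thm:lower-all} suffices.

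\paragraph{Leading constants.}
Theorem~\ref{thm:over} gives the upper bound in both regimes of (c). The matching lower bounds are Theorem~\ref{thm:lower-sim} for fixed $r$ and Theorem~\ref{thm:lower-all} for fixed $m$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:bits}]
By Theorem~\ref{thm:ladder}(iii), $2^b\ge4L/\eta$ suffices. Conversely, suppose $b$ bits suffice. At the cost of one bit, assume $b\ge1$, and put $r=2^b-1$. Then $\rall-1\le2\eta\le1$. Theorem~\ref{thm:main}(b) first gives $L/r=O(1)$, and then $L/r=O(\eta)$. Thus $b\ge\log_2(L/\eta)-O(1)$.
\end{proof}

\end{document}
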